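# Deterministic Crowdsensing Auctions with Uncertain Mobility: Ratio 1 − 1/e − ε in Polylogarithmically Large Markets, in Polynomial Time with Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsensing platform must recruit, within a budget, participants whose costs are private and whose mobility is uncertain. For this problem, IncentMe gives a deterministic truthful mechanism with approximation ratio about $0.2107-\lambda$, where $\lambda$ is the largest value of a single participant divided by the optimum. We show that a deterministic mechanism can reach $1-1/e-\varepsilon$ whenever $\lambda\le c\,(\varepsilon/\log n)^5$, where $n$ is the length of the public data and $c>0$ is an absolute constant. The constant $1-1/e$ is optimal. The mechanism runs in polynomial time given an advice string that depends only on $n$. All but a $2^{-n}$ fraction of strings give the ratio on all such instances simultaneously, and every string gives truthfulness, individual rationality and budget feasibility. Without advice and without any condition on $\lambda$, we obtain ratio $1/2-2\lambda$ in deterministic polynomial time.

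**Index Terms**—Crowdsensing, Auction, Budget Feasibility, Coverage, Derandomization.

## 1 INTRODUCTION

A mobile crowdsensing platform pays smartphone users for measurements taken at given places and times. A recruited user may fail to reach the right place in time. Restuccia, Ferraro, Silvestri, Das and Lo Re [1] model this through the *Budgeted Value Maximization* (BVM) problem, whose objective is the expected value of the covered tasks. Their main guarantee [1, Theorem 6] is the ratio $(e-1)/(3e)-\lambda$ for a deterministic polynomial-time mechanism called TVM.

**Motivations.** The best guarantees we know for deterministic mechanisms come from work on general monotone submodular objectives. As $\lambda\to0$, they are $(e-1)/(2e-1)\approx0.387$ in polynomial time [3] and $1/2$ in exponential time [2]. No truthful mechanism can exceed $1-1/e\approx0.632$. For additive objectives, Anari, Goel and Nikzad [2] attain this limit by randomizing. We ask whether it can be attained when participants overlap, and on every bid profile rather than on average.

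**Challenges.** Two difficulties stand in the way.

- Overlapping coverage costs a factor $1-1/e$ in computation, and private costs cost a factor $1-1/e$ in incentives. The two losses must not compound.
- A randomized mechanism cannot in general be derandomized by trying several seeds and keeping the best outcome. A bidder could then influence which seed is kept.

**Novel Contributions.**

- We design *Deterministic Value Maximization* (DVM). It has ratio $1-1/e-O(\varepsilon)$ when $\lambda\le c\,(\varepsilon/\log n)^5$, and it runs in polynomial time with advice (Theorem 1).
- DVM rests on a method that replaces bounded, bid-independent price lotteries by deterministic prices, again in polynomial time with advice (Theorem 3).
- We also give *Relaxed Value Maximization* (RVM), a simple variant of a mechanism in [3]. It needs no advice and has ratio $1/2-2\lambda$ (Theorem 2). This exceeds the bound of [1] whenever that bound is positive.

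**Paper Organization.** Section 2 fixes the model. Section 3 constructs and analyzes the mechanisms. Section 4 compares their guarantees with the upper limit and with earlier ones. Section 5 reviews related work, and Section 6 concludes.

## 2 SYSTEM MODEL

The platform has a budget $B$ and faces a set $\mathcal Q$ of $m$ participants. Each sensing task $j$, a pair of a sector and a timestep, has value $V_j\ge0$. Participant $k$ is able to execute it with probability $p_k^j$. As in [1], recruiting $\mathcal T\subseteq\mathcal Q$ yields
$$\mathcal V(\mathcal T)=\sum_jV_j\Big(1-\prod_{k\in\mathcal T}(1-p_k^j)\Big).$$
The values, probabilities and budget are public rational numbers. Participant $k$ has a private nonnegative cost and submits a bid $\nu_k\ge0$.

### 2.1 Definitions

**Definition 1.** *(Mechanism).* A mechanism maps bids to winners and nonnegative payments. It is *truthful* if bidding one's cost always maximizes payment minus incurred cost. It is *individual-rational* if this utility is nonnegative under truthful bidding. It is *budget-feasible* if the payments never total more than $B$.

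**Definition 2.** *(Ratio).* OPT is the largest $\mathcal V(O)$ over sets $O$ of total cost at most $B$, and $\lambda=\max_k\mathcal V(\{k\})/\mathrm{OPT}$. The ratio on an instance is the value of the winners under truthful bidding divided by OPT.

We discard participants of value zero and rescale so that $B=1$ and $\max_k\mathcal V(\{k\})=1$. Thus $\lambda=1/\mathrm{OPT}\ge1/m$. We write
$$\alpha=1-1/e,\qquad \Delta_{X,k}=\mathcal V(X\cup\{k\})-\mathcal V(X),\qquad z(A)=\sum_{k\in A}z_k .$$

For nonempty $A\subseteq\mathcal Q$, let $w_A=\sum_jV_j\prod_{k\in A}p_k^j\prod_{k\notin A}(1-p_k^j)$. Then
$$\mathcal V(\mathcal T)=\sum_{A:\,A\cap\mathcal T\ne\emptyset}w_A,\qquad 0<\sum_{A\ni k}w_A\le1 .$$
In particular, $\mathcal V$ is monotone and submodular, with marginal values at most 1. The weights $w_A$ are used only in proofs.

DVM takes a rational accuracy $\varepsilon\in(0,1/100]$, which we count as public data. Let $n\ge\max\{m,2\}$ bound the bit length of the public data. Table 1 lists the parameters.

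TABLE 1: Parameters of DVM.

| Symbol | Role |
|---|---|
| $L=\lceil2\log_2n\rceil,\ K=2^L$ | precision |
| $\Gamma=\{1/K,2/K,\dots,1\}$ | rounded bids and lottery labels |
| $\eta=\varepsilon/L$ | regularization exponent; $K^\eta\le e^\varepsilon$ |
| $\delta=\varepsilon\eta$ | tolerance on the payment rate |
| $r_0=\eta^5/2500$ | largest admissible rate |
| $P^\circ=1-16\varepsilon$ | spending target |

## 3 MECHANISM DESIGN

We first state the results and treat RVM. We then study a concave program whose solution defines a price lottery for each bidder. Finally, we remove the randomness from the lotteries.

### 3.1 Main Results

**Theorem 1.** *DVM is a deterministic polynomial-time mechanism that reads an advice string of $\mathrm{poly}(n)$ bits.*

1. *For every advice string, DVM is truthful, individual-rational and budget-feasible.*
2. *For all but a $2^{-n}$ fraction of advice strings, the following holds simultaneously for all public data of length at most $n$ and all costs. If*
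$$\lambda\le\frac{(\varepsilon/L)^5}{37500},\tag{1}$$
*then the winners have value at least $(1-1/e-50\varepsilon)\,\mathrm{OPT}$.*

Fixing one good string for each $n$ gives a deterministic mechanism with a worst-case guarantee.

**Theorem 2.** *RVM is deterministic, truthful, individual-rational and budget-feasible. It runs in polynomial time without advice, and its winners have value at least $(1/2-2\lambda)\,\mathrm{OPT}$.*

### 3.2 Relaxed Value Maximization

RVM is the mechanism Greedy-OM of Jalaly and Tardos [3], with their approximation oracle replaced by a concave relaxation and the threshold shifted slightly. Define
$$F(y)=\sum_Aw_A\min\{1,y(A)\},\qquad U=\max\{F(y):y\in[0,1]^m,\ \nu\cdot y\le1\}.$$
Let $U_k$ be the same maximum under the additional constraint $y_k=0$. Then $U\ge\mathrm{OPT}$ and $U-1\le U_k\le U$.

**Algorithm 1** (RVM).

1. Order all bidders greedily. After the prefix $X$, take the bidder with least $\nu_k/\Delta_{X,k}$. A zero denominator gives $\infty$, and ties are broken by index. Let $X_k$ be the prefix preceding $k$.
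2. From $\nu_{-k}$ alone, compute $\hat U_k\in[U_k-1/2,\,U_k]$.
3. Select $k$ if $\mathcal V(X_k\cup\{k\})\le\hat U_k/2-1/4$. Pay each winner the supremum of its winning bids.

*Proof of Theorem 2.* Until $k$ is taken, the order agrees with the greedy order of the other bidders. Lowering $\nu_k$ can therefore only shrink $X_k$. The allocation is monotone, so threshold payments make it truthful and individual-rational [4].

(*Budget*). Suppose a winner $k$ also wins with a bid $b\ge\nu_k$, after a prefix $X\supseteq X_k$. The greedy choice gives $b\Delta_{X,i}\le\nu_i\Delta_{X,k}$ for every other $i\notin X$. Moreover,
$$F(y)\le\mathcal V(X)+\sum_{i\notin X}y_i\Delta_{X,i}.$$
Taking $y$ optimal for $U_k$, we get $b\,(U_k-\mathcal V(X))\le\Delta_{X,k}\le\Delta_{X_k,k}$. By Step 3,
$$U_k-\mathcal V(X)\ge U_k/2+1/4\ge U/2-1/4>0 .$$
So $k$ is paid at most $\Delta_{X_k,k}/(U/2-1/4)$. By Step 3 applied to the last winner, these numerators total at most $U/2-1/4$.

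(*Value*). Every greedy prefix of value at most $U/2-1$ consists of winners. Marginal values are at most 1 and $\mathcal V(\mathcal Q)\ge U$, so the winners have value at least $U/2-2\ge(1/2-2\lambda)\mathrm{OPT}$.

(*Time*). We have $F(y)=\sum_jV_j\,\mathbb E\min\{1,\sum_k\xi_k^jy_k\}$, where the $\xi_k^j$ are independent Bernoulli variables with means $p_k^j$. After rounding $y$ to an inverse-polynomial grid, dynamic programming computes $F$ and a supergradient. Projected supergradient ascent then yields $\hat U_k$. Each threshold is found by inspecting the $m$ prefixes of the order without $k$. □

### 3.3 A Concave Program for Prices

For $z\ge0$, define
$$g(z)=\int_0^1e^{t-1-tz}\,dt,\qquad\psi(z)=1-\exp(-e^{-z}),\qquad h(z)=\frac{g(z)}{\psi(z)} .$$
Let $\gamma=-g'/g$, $\beta=-\psi'/\psi$ and $\kappa=h'/h=\beta-\gamma$. The function $g$ comes from non-oblivious local search [7], [8]. The function $\psi$ is the price curve of [2], up to scale, at winning probability $1-e^{-z}$.

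**Lemma 1.** *For all $z\ge0$:*

*(a) $1-e^{-z}-zg(z)=\alpha-g(z)\ge0$.*

*(b) $(1-e^{-z})/e\le zg(z)\le1-e^{-z}$ and $z|g'(z)|\le2g(z)$.*

*(c) $\gamma$ is nonincreasing, $0\le\kappa(z)\le\min\{1,3z/4\}$, and $h(z)\ge1$.*

*(d) $\int_0^{1-e^{-z}}(1-e^{\omega-1})\,d\omega=\psi(z)\,[1+(z-1)h(z)]$, and $zh(z)/e\le1+(z-1)h(z)\le zh(z)$.*

*Proof.* Integration gives $(z-1)g(z)=e^{-1}-e^{-z}$. Since $g$ decreases from $g(0)=\alpha$, (a) follows.

The first part of (b) uses $1/e\le e^{t-1}\le1$. For the second, integration by parts gives $z|g'(z)|=-e^{-z}+\int_0^1(1+t)e^{t-1-tz}dt$.

For (c), $\gamma(z)$ is the mean of the density proportional to $e^{t(1-z)}$ on $[0,1]$, and $-\gamma'(z)$ is its variance. Hence $-\gamma'\in[0,1/4]$. With $v=e^{-z}$ we have $\beta=v/(e^v-1)\le1$. The function $v/(e^v-1)$ decreases, while its sum with $v/2$ equals $(v/2)\coth(v/2)$ and increases. Hence $\beta'\in[0,1/2]$. Finally, $\beta(0)=\gamma(0)=1/(e-1)$ and $h(0)=1$.

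The integral in (d) equals $\psi(z)+e^{-1}-e^{-z}=\psi(z)+(z-1)g(z)$. Its integrand decreases and has mean $1/e$ on $[0,1]$. So the integral is at least $(1-e^{-z})/e\ge zg(z)/e$. The upper bound follows from $h\ge1$. □

Define
$$G(z)=\sum_Aw_A\big(1-e^{-z(A)}\big),\qquad\Phi(z)=\sum_Aw_A\int_0^{z(A)}g(t)\,dt .$$
Here $G(z)$ is the expected value when each $k$ is recruited independently with probability $1-e^{-z_k}$. For a *rate* $r>0$ and bids $c\in[1/K,1]^m$, let $z=z(r,c)$ maximize
$$r\Phi(z)-\sum_kc_k\int_0^{z_k}t^\eta h(t)\,dt\qquad\text{over }z\ge0.\tag{2}$$
The objective is strictly concave and tends to $-\infty$, so the maximizer exists and is unique. It is strictly positive because $\partial_k\Phi>0$. Therefore
$$q_k:=r\sum_{A\ni k}w_A\,g(z(A))=c_kz_k^\eta h(z_k).\tag{3}$$
Since $q_k\le rg(z_k)$, we obtain
$$q_kz_k\le r,\qquad c_kz_k^\eta\le r\psi(z_k).\tag{4}$$
If $r\le1$, the second bound and $\psi(z)\le e^{-z}$ give $z_k\le\max\{1,\ln K\}\le L$. In that case $z_k^\eta\le e^\varepsilon$.

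Our estimate of the expected payment to $k$ is
$$P_k=c_kz_k^\eta\,[1+(z_k-1)h(z_k)]=q_kz_k-(q_k-c_kz_k^\eta).$$
Put $P=\sum_kP_k$ and $S=q\cdot z=r\sum_Aw_A\,z(A)g(z(A))$. By Lemma 1(b) and (d),
$$rG(z)/e^2\le S/e\le P\le S\le rG(z).\tag{5}$$

The next lemma is the reason the two losses do not compound.

**Lemma 2.** *For every $O\subseteq\mathcal Q$,*
$$rG(z)-P\ge\alpha r\mathcal V(O)-\sum_{k\in O}c_kz_k^\eta .$$

*Proof.* By Lemma 1(a), $rG(z)-S=r\sum_Aw_A(\alpha-g(z(A)))$, with all terms nonnegative. Keeping only the sets that meet $O$ gives
$$rG(z)-S\ge\alpha r\mathcal V(O)-\sum_{k\in O}q_k .$$
Since $h\ge1$, we also have $S-P\ge\sum_{k\in O}(q_k-c_kz_k^\eta)$. Add the two inequalities. □

### 3.4 Sensitivity of the Program

Define the positive semidefinite matrices
$$D=\mathrm{diag}(q_k\kappa(z_k)),\qquad E=\mathrm{diag}(\eta q_k/z_k),\qquad H=-r\nabla^2\Phi(z).$$
Their sum $M$ is positive definite and is the Jacobian in $z$ of the system $c_kz_k^\eta h(z_k)-r\partial_k\Phi(z)=0$. By the implicit function theorem, $z(r,c)$ is smooth. For a fixed bidder $k$, with unit vector $e_k$,
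$$a:=\frac{\partial z}{\partial\ln r}=M^{-1}q,\qquad d:=-\frac{\partial z}{\partial\ln c_k}=q_kM^{-1}e_k .$$
Write $\|v\|^2=v^\top Mv$. From $M\succeq E$ and (4),
$$\|a\|^2\le S/\eta,\qquad\|d\|^2\le q_kz_k/\eta\le r/\eta.\tag{6}$$

**Lemma 3.** *For fixed $r$ and $c_{-k}$, both $z_k$ and $c_kz_k^\eta/\psi(z_k)$ are nonincreasing in $c_k$.*

*Proof.* Since $\gamma$ is nonincreasing, $H_{kk}\le q_k\gamma(z_k)$. Thus $M_{kk}\le q_k(\beta(z_k)+\eta/z_k)$. Using $(M^{-1})_{kk}\ge1/M_{kk}$, we get
$$d_k\ge(\beta(z_k)+\eta/z_k)^{-1}>0.$$
The derivative of $\ln(c_kz_k^\eta/\psi(z_k))$ in $\ln c_k$ is $1-(\beta(z_k)+\eta/z_k)d_k\le0$. □

**Lemma 4.** *We have $\partial\ln P/\partial\ln r\ge1/4$, so a unique rate $r^*(c)$ satisfies $P=P^\circ$. If $r^*(c)\le2r_0$ and $c'$ differs from $c$ in one coordinate, then $|\ln r^*(c')-\ln r^*(c)|\le\delta$.*

*Proof.* Regard $P$ as an explicit function of $z$ and $c$. Then
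$$\frac{\partial P}{\partial z_k}=q_k+(z_k-1)D_{kk}+\frac{\eta P_k}{z_k}.\tag{7}$$
Set $u_k=z_k-P_k/q_k\in[0,z_k]$ and $y=Hz+D\mathbf 1+Eu$. Equation (7) says that $\nabla_zP=q+Mz-y$.

By Lemma 1(b) and (c), $z^\top Hz\le2S$ and $\mathbf 1^\top D\mathbf 1\le3S/4$. Also $u^\top Eu\le\eta S\le S/4$. The Cauchy–Schwarz inequality therefore gives $|y\cdot v|\le\sqrt{3S}\,\|v\|$ for every $v$. Hence, along the solution,
$$\frac{\partial P}{\partial\ln r}=\|a\|^2+S-y\cdot a\ \ge\ \max\Big\{\frac S4,\ \frac{\sqrt S\,\big(\|a\|+\sqrt{3S}\big)}{12}\Big\}.\tag{8}$$
The last step uses $x^2-\sqrt3x+1\ge\max\{1/4,(x+\sqrt3)/12\}$ at $x=\|a\|/\sqrt S$. Since $S\ge P$, the first claim follows.

In the same way,
$$\frac{\partial P}{\partial\ln c_k}=P_k-q_kz_k-a^\top Md+y\cdot d .$$
By (4) and (6), its absolute value is at most $r+(\|a\|+\sqrt{3S})\sqrt{r/\eta}$. At $r=r^*$ we have $S\ge P^\circ\ge1/2$. Dividing by (8), we find that whenever $r^*\le1$,
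$$\Big|\frac{\partial\ln r^*}{\partial\ln c_k}\Big|\le8r^*+17\sqrt{r^*/\eta}\le25\sqrt{r^*/\eta}.$$

Now move $\ln c_k$ to $\ln c_k'$, a distance of at most $L$. While $r^*\le4r_0$, the total change of $\ln r^*$ is at most $50L\sqrt{r_0/\eta}=\delta$. Since $\delta<\ln2$, the rate never reaches $4r_0$. □

Truthfulness will force each bidder to use its own estimate of $r^*$. Small disagreements between these estimates are harmless.

**Lemma 5.** *Suppose $r^*=r^*(c)\le1$ and $r_k\in[e^{-3\delta}r^*,r^*]$ for every $k$. Let $z^*=z(r^*,c)$ and $\tilde z_k=z_k(r_k,c)$. Then*
$$\sum_kP_k(r_k,c)\le1-4\varepsilon,\qquad G(\tilde z)\ge(1-49\varepsilon)\,G(z^*).$$

*Proof.* Let $\rho=\ln r$ range over $I=[\ln r^*-3\delta,\ln r^*]$. On $I$, (5) and Lemma 4 give $S\le eP^\circ\le e$ and $S/r\le e^{1+3\delta}G(z^*)\le3G(z^*)$. By Cauchy–Schwarz, (6), $D_{kk}\le q_k$ and $z_k\le L$,
$$\sum_kq_k|a_k|\le\frac S\eta,\qquad\sum_kD_{kk}z_k|a_k|\le\sqrt{LS}\,\|a\|\le\frac{\sqrt\varepsilon\,S}{\eta}.\tag{9}$$

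(*Payments*). The derivative (7) lies between $0$ and $(1+\eta)q_k+D_{kk}z_k$. Thus $\sum_k|\partial P_k/\partial\rho|\le(1+\eta+\sqrt\varepsilon)e/\eta\le4/\eta$. Integrating over $I$ gives $\sum_kP_k(r_k,c)\le P^\circ+12\varepsilon$.

(*Value*). Fix $A$. Let $\ell=z^*(A)$ and $t=\min\{\ell,\int_I\sum_{k\in A}|a_k|\,d\rho\}$. Then $\tilde z(A)\ge\ell-t$. By convexity of the exponential and Lemma 1(b),
$$e^{-\tilde z(A)}-e^{-\ell}\le\frac t\ell\,(1-e^{-\ell})\le2e\,t\,g(2\ell).$$
Let $\rho$ decrease from $\ln r^*$. While the first $t$ units of $\int\sum_{k\in A}|a_k|$ accumulate, $z(A)$ stays at most $2\ell$. Hence
$$t\,g(2\ell)\le\int_Ig(z(A))\sum_{k\in A}|a_k|\,d\rho .$$
Summing with weights $w_A$ and using (9),
$$G(z^*)-G(\tilde z)\le2e\int_I\frac1r\sum_kq_k|a_k|\,d\rho\le\frac{18e\,\delta}{\eta}\,G(z^*)\le49\varepsilon\,G(z^*).\qquad\square$$

### 3.5 Price Lotteries

From now on assume $\varepsilon\ge1/n$. Otherwise (1) cannot hold, and DVM recruits nobody.

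Let $c_k$ be the least element of $\Gamma$ that is at least $\min\{\nu_k,1\}$. We call $c\in\Gamma^m$ a *profile*. A bidder facing a price $\pi\in\Gamma\cup\{0\}$ wins and receives $\pi$ if $c_k\le\pi$. Price $0$ thus means no offer. For $\pi\in\Gamma$ with $\pi<1$, the condition $c_k\le\pi$ is equivalent to $\nu_k\le\pi$.

**Algorithm 2** (lottery of bidder $k$, computed from $c_{-k}$ alone).

1. Compute a rational $r_k$ between $e^{-2\delta}$ and $e^{-\delta}$ times $\min\{1,r^*(1,c_{-k})\}$.
2. If $r_k>r_0$, call $k$ *inactive*, set $\pi_k\equiv0$, and stop.
3. For $b\in\Gamma$, let $x_k(b)=1-\exp(-z_k(r_k,(b,c_{-k})))$. Compute a rational $\hat x_k(b)\in[x_k(b)-1/K,\,x_k(b)]$.
4. For each *label* $\omega\in\Gamma$, let $\pi_k(\omega)$ be the largest $b\in\Gamma$ with $\hat x_k(b)\ge\omega$, or $0$ if there is none.

This takes deterministic polynomial time. For $r\le1$, program (2) may be restricted to $[0,L]^m$. There it is $\eta/(KL)$-strongly concave and has polynomially bounded gradient. The gradient is evaluated by quadrature from
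$$\partial_k\Phi(z)=\int_0^1e^{t-1}(\partial_kG)(tz)\,dt,\qquad G(z)=\sum_jV_j\Big(1-\prod_k\big(1-p_k^j(1-e^{-z_k})\big)\Big).$$
Projected gradient ascent thus gives $z$ and $P$ to any inverse-polynomial accuracy. By (5), $r^*\ge1/(2m)$, and the slope bound of Lemma 4 lets bisection on $\ln r$ carry out Step 1.

Let $\mu_P(c)$ and $\mu_V(c)$ be the expected total payment and the expected value when the labels are independent and uniform in $\Gamma$.

**Lemma 6.** *All prices are at most $r_0$, and $\mu_P(c)\le e^\varepsilon(1-4\varepsilon)$ for every profile. If the bids are truthful and (1) holds, then $\mu_V(c)\ge(1-67\varepsilon)\alpha\,\mathrm{OPT}-1$.*

*Proof.* (*Prices*). Write $z_k(b)=z_k(r_k,(b,c_{-k}))$. If $b=\pi_k(\omega)>0$, then $z_k(b)\ge x_k(b)\ge\omega\ge1/K$. Consequently,
$$z_k(b)^{-\eta}\le e^\varepsilon,\qquad\psi(z_k(b))=1-e^{x_k(b)-1}\le1-e^{\omega-1}.\tag{10}$$
By (4), $b\le e^\varepsilon\alpha r_k\le r_0$.

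(*Payments*). If moreover $b\ge c_k$, then Lemma 3 and (10) give $\omega\le x_k(c_k)$ and
$$b\le e^\varepsilon\,\frac{c_k\,z_k(c_k)^\eta}{\psi(z_k(c_k))}\,(1-e^{\omega-1}).$$
This bound decreases in $\omega$, so its sum over these labels, with weights $1/K$, is at most its integral over $[0,x_k(c_k)]$. By Lemma 1(d), the expected payment to $k$ is at most $e^\varepsilon P_k(r_k,c)$.

If $k$ is active, then $r^*(1,c_{-k})\le e^{2\delta}r_0\le2r_0$. Lemma 4 gives $r^*(c)\le1$ and $r_k\in[e^{-3\delta}r^*(c),r^*(c)]$. Apply Lemma 5, assigning the rate $r^*(c)$ to inactive bidders. If nobody is active, nothing is paid.

(*Value*). Let $O$ be optimal. After rounding, $c(O)\le1+m/K\le1+\varepsilon$. For all $r\le1$, Lemma 2 gives
$$\alpha r\,\mathrm{OPT}\le rG(z)-P+e^{2\varepsilon}.\tag{11}$$
Condition (1) says that $r_0\mathrm{OPT}\ge15$. At $r=r_0$, (11) and (5) give $P\ge(15\alpha-2)/e^2>1$. So $r^*(c)<r_0$, and Lemma 4 shows that every bidder is active.

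At $r=r^*(c)$, use $1/r\le G(z^*)/P^\circ$ in (11). This yields
$$G(z^*)\ge e^{-2\varepsilon}P^\circ\alpha\,\mathrm{OPT}\ge(1-18\varepsilon)\alpha\,\mathrm{OPT}.$$
Bidders win independently, each with probability at least $x_k(c_k)-2/K$. Marginal values are at most 1, so $\mu_V(c)\ge G(\tilde z)-2m/K\ge G(\tilde z)-1$. Lemma 5 completes the proof. □

### 3.6 Deterministic Value Maximization

A *line* is a pair $(k,c_{-k})$, identified with the $K$ profiles obtained by varying coordinate $k$. Any assignment of a price below 1 to every line defines a truthful mechanism. Our plan is to label the lines by a hash function and then repair the profiles at which the labels behave badly. The repair relies on a folklore property of product spaces.

**Lemma 7.** *Every nonempty $X\subseteq\Gamma^m$ contains a profile at most $\log_2|X|$ of whose lines contain another profile of $X$.*

*Proof.* Suppose every profile of $X$ has at least $i$ such lines. We show $|X|\ge2^i$ by induction on $i$. For $i\ge1$, split $X$ according to a coordinate on which it is not constant. There are at least two nonempty parts, and each has the property with $i-1$. □

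**Theorem 3.** *Consider polynomial-time computable lotteries $\pi_k:\Gamma\to\Gamma\cup\{0\}$ that depend only on the public data and $c_{-k}$, and whose prices are at most $r_0$. A deterministic polynomial-time algorithm with $\mathrm{poly}(n)$ bits of advice computes a price, at most $r_0$, for any given line, with these properties.*

1. *For every advice string and every profile $c$, the total payment is at most $(1+\varepsilon)\mu_P(c)+11r_0/\eta$.*
2. *For all but a $2^{-n}$ fraction of advice strings, the value is at least $(1-\varepsilon)\mu_V(c)-11/\eta$, simultaneously for all public data of length at most $n$ and all profiles $c$.*

*Proof.* (*Acceptable labels*). Call a vector of labels *acceptable* at $c$ if the resulting prices give
$$\text{payment}\le(1+\varepsilon)\mu_P(c)+10r_0/\eta,\qquad\text{value}\ge(1-\varepsilon)\mu_V(c)-10/\eta .$$
Both expectations can be computed exactly, so acceptability is testable in polynomial time.

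Take independent uniform labels. The payment divided by $r_0$ is a sum $Y$ of independent variables in $[0,1]$, so
$$\mathbb Ee^{\varepsilon Y}\le e^{(e^\varepsilon-1)\mathbb EY}\le e^{\varepsilon(1+\varepsilon)\mathbb EY}.$$
By Markov's inequality, the payment condition fails with probability at most $e^{-10\varepsilon/\eta}=e^{-10L}$.

For the value we use the following bound [9]. Let $f$ be nonnegative, monotone and submodular with marginal values in $[0,1]$, and let $R$ contain elements independently, with $\mathbb Ef(R)=\mu>0$. Then $\Pr[f(R)\le\mu-t]\le e^{-t^2/(2\mu)}$ for $t>0$. With $t=\varepsilon\mu+10/\eta$ we have $t^2\ge40L\mu$, so the value condition fails with probability at most $e^{-20L}$. It holds trivially if $\mu=0$.

Since $m\le\sqrt K$ and $K\ge4$,
$$\Pr[\text{unacceptable}]\le2K^{-10}\le\tfrac12(mK)^{-6}.\tag{12}$$

(*Advice*). Let $s=nL+2n+2\le K^2$. The advice has two parts.

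- A polynomial of degree less than $ns$ over the field with $2^{nL}$ elements. Encode lines as distinct field elements. The first $L$ bits of the polynomial's value give the *initial label* of a line, and hence its *initial price*. For uniform advice, these labels are uniform and $ns$-wise independent.
- A list of $s$ *spare* vectors in $\Gamma^n$, of which we use the first $m$ coordinates.

A profile *fails* if the initial labels of its $m$ lines are unacceptable at it. Each profile has a *preferred* price vector. A profile that does not fail prefers the initial prices. A failing profile prefers the prices given by the first spare vector acceptable at it, or all zeros if there is none.

(*Repair*). Join two failing profiles if their Hamming distance is at most 2. For a connected component $C$, let $N(C)$ consist of all profiles within distance 1 of $C$. These sets are pairwise disjoint. Call $C$ *small* if $|C|<smK$.

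A line with no failing profile keeps its initial price. Every other line meets exactly one component $C$ and lies in $N(C)$. If $C$ is not small, the line gets price 0.

If $C$ is small, delete the profiles of $N(C)$ one at a time. Always delete a profile with the fewest lines containing another remaining profile, breaking ties lexicographically. Each line meeting $C$ gets the price preferred by the last of its profiles to be deleted.

This rule is a function of the line, the public data and the advice. To evaluate it, test the $K$ profiles of the line. If one fails, explore its component until the component is exhausted or $smK$ profiles have been found. Each step tests at most $(mK)^2$ profiles. For a small component, $|N(C)|\le s(mK)^2\le K^5$, so the deletion order also takes polynomial time.

(*Effect of the repair*). A profile outside every $N(C)$ receives its preferred prices.

Let $c\in N(C)$ with $C$ small. When $c$ is deleted, at most $5L$ of its lines contain another remaining profile, by Lemma 7. Consider any of its other lines. If the line meets $C$, then $c$ is the last of its profiles to be deleted. If not, the line contains no failing profile, so it keeps its initial price and $c$ does not fail. Either way, the line carries the price that $c$ prefers.

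Thus at most $5L\le1/\eta$ prices differ from the preferred ones. Each changes the payment by at most $r_0$ and the value by at most 1.

Now let $c\in N(C)$ with $C$ not small. If $c$ fails, all its prices are zero. Otherwise its prices arise from an acceptable vector by setting some to zero, which cannot raise the payment.

This proves the first claim. It also proves the second for every advice string under which all components are small and every profile has an acceptable spare vector.

(*Most strings are good*). A component $C$ that is not small contains a set $J$ of $s$ profiles that are pairwise at distance at least 2 and are connected by steps of length at most 3. To see this, grow $J$ from one profile. While $|J|<s$, the radius-1 balls around $J$ do not cover $C$. By connectivity, some uncovered profile of $C$ is within distance 2 of a covered one, and we add it.

There are at most $K^m(mK)^{6s}$ possible sets $J$, since each is traced by a walk of $2(s-1)$ steps around a spanning tree. Distinct profiles of $J$ share no line, and together they involve at most $ns$ lines. So they fail independently. By (12), for fixed public data, some component is not small with probability at most $K^m2^{-s}$.

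Again by (12), some profile lacks an acceptable spare vector with probability at most $K^m2^{-s}$. There are fewer than $2^{n+1}$ choices of public data. The total probability of a bad advice string is therefore at most $2^{n+2}K^n2^{-s}=2^{-n}$. □

**Algorithm 3** (DVM). Round the bids to a profile $c$. For each $k$, compute the price of the line $(k,c_{-k})$ by applying Theorem 3 to the lotteries of Algorithm 2. If this price is positive and at least $\nu_k$, recruit $k$ and pay it this price.

### 3.7 Proof of Theoretical Properties

*Proof of Theorem 1.* Every bidder faces a take-it-or-leave-it price that does not depend on its own bid. Hence DVM is truthful and individual-rational. Numerical error does not affect this, because the whole computation of the price takes only $c_{-k}$ as bid input. The running time is polynomial by Section 3.5 and Theorem 3.

By Lemma 6 and Theorem 3, for every advice string the total payment is at most
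$$(1+\varepsilon)e^\varepsilon(1-4\varepsilon)+11r_0/\eta\le e^{-2\varepsilon}+\varepsilon\le1 .$$

For a good advice string and an instance satisfying (1), the value is at least
$$(1-\varepsilon)\big[(1-67\varepsilon)\alpha\,\mathrm{OPT}-1\big]-11/\eta\ \ge\ (1-68\varepsilon)\alpha\,\mathrm{OPT}-12/\eta .$$
By (1), $12/\eta\le\varepsilon\,\mathrm{OPT}$. Since $68\alpha<44$, the value is at least $(\alpha-50\varepsilon)\mathrm{OPT}$. □

## 4 PERFORMANCE EVALUATION

Our evaluation is analytical.

### 4.1 Optimality of the Ratio

The upper limit $1-1/e$ is due to Anari, Goel and Nikzad [2]. We recall the argument to confirm that it applies under (1).

Give each of $m$ participants its own task of value 1, executed with certainty. Draw the costs independently with $\Pr[\text{cost}\le t]=1/(e(1-t))$ for $t\in[0,\alpha]$. The mean cost is $1-2/e$. Take $B=\lceil(1-2/e)m+m^{2/3}\rceil$.

Under a deterministic, truthful and individual-rational mechanism, the other bids determine a threshold $\theta$ for each bidder. The bidder wins only if its cost is at most $\theta$, and is then paid at least $\theta$. Its winning probability minus its expected payment is thus at most $\max\{1-\theta,0\}\Pr[\text{cost}\le\theta]\le1/e$. Budget feasibility then bounds the expected value by $m/e+B=(\alpha+o(1))m$.

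With probability $1-o(1)$, all participants are affordable. So some instance with $\mathrm{OPT}=m$ has ratio at most $\alpha+o(1)$. There $\lambda=1/m$ and $n=\mathrm{poly}(m)$, so (1) holds for any fixed $\varepsilon$ once $m$ is large.

### 4.2 Comparison with Existing Work

TABLE 2: Guarantees of deterministic mechanisms on BVM.

| Mechanism | Ratio | Condition | Time |
|---|---|---|---|
| TVM [1] | $0.2107-\lambda$ | none | polynomial |
| Han and Lu [5] | $0.263$ | none | polynomial |
| Anari et al. [2] | $1/3$ | $\lambda\to0$ | polynomial |
| Jalaly and Tardos [3] | $0.387$ | $\lambda\to0$ | polynomial |
| Anari et al. [2] | $1/2$ | $\lambda\to0$ | exponential |
| **RVM** | $1/2-2\lambda$ | none | polynomial |
| **DVM** | $1-1/e-50\varepsilon$ | (1) | polynomial, with advice |

The mechanisms of [2], [3] and [5] handle every monotone submodular objective, whereas ours use the coverage structure of BVM. Condition (1) is stronger than $\lambda\to0$, although for fixed $\varepsilon$ it only asks OPT to exceed a single contribution by a polylogarithmic factor. Its constant is large, so Theorem 1 should be read as an asymptotic result.

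## 5 RELATED WORK

Singer [6] introduced budget-feasible mechanisms. The works closest to ours are [2] and [3]. From [2] we take the shape of the price lottery and the idea of computing a bidder's rate without its bid. From [3] we take the selection rule and the payment argument of RVM. Linear relaxations of coverage have appeared earlier in budget-feasible design, for example in [10].

Selecting an element with probability $1-e^{-z_k}$ to make coverage concave is the Poisson rounding of Dughmi, Roughgarden and Yan [11]. The potential $\Phi$ applies to this rounding the non-oblivious transformation of Filmus and Ward [7], in the continuous form of Zhang et al. [8]. Program (2) couples this potential to the price curve of [2]. Lemmas 3–5 supply the monotonicity and stability that allow one independent lottery per bidder.

Aggarwal et al. [12] connected the derandomization of auctions with hat puzzles. Their general construction is not computationally efficient. Ben-Zwi, Newman and Wolfovitz [13] showed that digital-goods auctions have deterministic counterparts with asymptotically the same revenue. Theorem 3 follows this viewpoint. Its bound on failing components is the shattering argument of Beck [14]. Exploring such components on demand, with limited independence, is standard in local computation [15]. Our repair step uses Lemma 7 so that every profile concedes only $O(\log n)$ prices, which keeps repairs from spreading.

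## 6 CONCLUSIONS

For crowdsensing with uncertain mobility, deterministic truthful mechanisms approach the optimal ratio $1-1/e$ once OPT exceeds every single contribution by a sufficiently large polylogarithmic factor. They do so in polynomial time with advice. Without advice, ratio $1/2-2\lambda$ is achievable on all instances.

Two questions remain open. A good advice string can be sampled with failure probability at most $2^{-n}$ or found by exhaustive search, but we do not know how to construct one in deterministic polynomial time. We also do not know whether the logarithmic factor in (1) can be removed.
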